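# MONOTONE M-METHODS IN NEARLY SATURATED LINEAR MODELS: BREAKDOWN POINTS AND THE REAL WELCH BOUND

Claude

*Autonomous unpublished manuscript*

Coordinatewise and Maronna-type M-estimators, with a bounded odd nondecreasing score and known scatter, are studied under gross errors confined to the design points. Let $T(r,m)$ be the supremum of their breakdown points over designs with $r$ regressors and at most $r+m$ support points. We show that $T(r,m)\sim\sqrt m/r$ whenever $m^2/r\to\infty$ and $m/r\to0$. The formula fails if $m\to\infty$ and $\limsup m^2/r<2$. The asymptotically optimal designs come from a new packing theorem: for each $\alpha>0$ and all large $m$, the space $\mathbb R^m$ contains at least $c_\alpha m^2$ unit vectors, with $c_\alpha>0$, whose mutual inner products are at most $(1+\alpha)/\sqrt m$ in absolute value. Hence the Welch bound for $k$ real vectors is asymptotically attained whenever $k/m\to\infty$ and $k/m^2\to0$, with no arithmetic condition on $m$.

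*AMS subject classifications:* 62F35, 62K05, 62H12, 52C17, 11T24.

*Key words and phrases:* Breakdown point, optimal design, line packings, Welch bound, Gauss sums.

## 1. INTRODUCTION

Let a $p$-variate response follow the linear model

$$y=\beta^Tx+\varepsilon, \tag{1.1}$$

where $\beta$ $(r\times p)$ is unknown and the regressor $x$ takes $s$ values in $\mathbb R^r$. The design is saturated if $s=r$, in which case (1.1) is a cell means model.

Singer and Sen (1983) developed the asymptotic theory of two M-estimators of $\beta$. One treats the coordinates of $y$ separately, and the other extends the proposal of Maronna (1976). Their Theorem 5.1 gives the gross error breakdown point at a saturated design, which is at best $1/(r+1)$. It also asserts that the breakdown point is zero at all other designs. For monotone scores and contamination at the design points this last assertion is incorrect, and extra points can help. We ask how far $1/(r+1)$ can be raised by allowing $m$ extra points.

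For $p=1$, the dependence of the gross error breakdown point on the regressors goes back to Maronna, Bustos and Yohai (1979). Ellis and Morgenthaler (1992) and Mizera and Müller (1999) treated the related problem in which responses at a fixed design are replaced. We know of no earlier sharp solution of the design problem with a prescribed number of support points.

That problem leads to line packings. The *coherence* of a family of unit vectors is the largest absolute inner product between two of its members. Welch (1974) showed that $k>m$ unit vectors in $\mathbb R^m$ have coherence at least

$$\left\{\frac{k-m}{m(k-1)}\right\}^{1/2}, \tag{1.2}$$

which is asymptotic to $m^{-1/2}$ if $k/m\to\infty$. In that regime the best real constructions known to us are the following.

- The Steiner frames of Fickus, Mixon and Tremain (2012), or the bases of Wocjan and Beth (2005), attain (1.2) asymptotically for $k$ up to order $m^{3/2}$. After embedding, they cover every large dimension. Fickus, Jasper and Mixon (2018) give further asymptotically optimal families.
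- Kerdock codes give $m(m+2)/2$ vectors of coherence $m^{-1/2}$, but require $m$ to be a power of 4; see Calderbank, Cameron, Kantor and Seidel (1997).
- The complex bases of Alltop (1980) and Wootters and Fields (1989), regarded as real vectors, give order $m^2$ vectors in every large dimension, but lose a factor $\sqrt2$.

We remove this loss for all $k=o(m^2)$. The order $m^2$ cannot be exceeded.

Section 2 describes the estimators and the contamination model. Section 3 computes the breakdown point and bounds it over all designs. Section 4 contains the packing theorem and the designs that asymptotically attain the bound. Section 5 shows that the bound is not attained when $m$ is too small. The longer proofs are in the appendices.

We use the following notation:

i) $a\sim b$ means that $a/b\to1$;

ii) $\mathbb F_q$ is the field with $q$ elements, and $\mathbb F_q^*$ is its multiplicative group;

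iii) $\|N\|_F^2$ is the sum of the squared entries of a real matrix $N$.

## 2. DEFINITIONS AND ASSUMPTIONS

The statistical results require three assumptions.

**A.** The error $\varepsilon$ is independent of $x$, with an arbitrary distribution on $\mathbb R^p$. Residuals are standardized by a known positive definite matrix $\Sigma=(\sigma_{ij})$.

**B.** The design assigns probabilities $w_1,\dots,w_s>0$ to points $x_1,\dots,x_s$ spanning $\mathbb R^r$. Contamination occurs only at these points.

**C.** The score $\psi$ is odd, nondecreasing and bounded, and is normalized by $\sup\psi=1$.

Put $R(z)=\int_0^z\psi$. The coordinatewise estimator has loss and associated norm

$$\rho(e)=\sum_iR(\sigma_{ii}^{-1/2}e_i),\qquad \|e\|=\sum_i\sigma_{ii}^{-1/2}|e_i|.$$

For the Maronna-type estimator, $\|e\|=(e^T\Sigma^{-1}e)^{1/2}$ and $\rho(e)=R(\|e\|)$. In both cases $\rho$ is convex and

$$|\rho(e)-\rho(e')|\le\|e-e'\|,\qquad \rho(e)/\|e\|\to1\ \text{ as }\|e\|\to\infty. \tag{2.1}$$

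Suppose that a fraction $t$ of the distribution is placed at the regressor $x_j$ with error $e$. The bias of the estimator is a minimizer $B$ $(r\times p)$ of

$$\Phi(B)=(1-t)\sum_\ell w_\ell E\{\rho(\varepsilon-B^Tx_\ell)-\rho(\varepsilon)\}+t\{\rho(e-B^Tx_j)-\rho(e)\}. \tag{2.2}$$

For continuous $\psi$ this amounts to solving the estimating equations of Singer and Sen. The breakdown point $t^*$ is the supremum of those $t$ for which minimizers exist and stay in a bounded set as $e$ and $j$ vary. We write $T(r,m)$ for the supremum of $t^*$ over all designs with $s\le r+m$.

## 3. AN UPPER BOUND FOR THE BREAKDOWN POINT

For a design satisfying B, define

$$\kappa=\min_{\theta\ne0}\frac{\sum_\ell w_\ell|x_\ell^T\theta|}{\max_\ell|x_\ell^T\theta|}. \tag{3.1}$$

The first result is essentially known for $p=1$ (Maronna, Bustos and Yohai, 1979). Appendix A proves it in the present setting.

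**THEOREM 3.1.** *Under A–C, both estimators have $t^*=\kappa/(1+\kappa)$.*

Thus $T(r,m)$ does not depend on $p$, on $\psi$ or on the error distribution. If $s=r$, then $\kappa=\min w_\ell$, in agreement with Singer and Sen. In general $\kappa\ge\min w_\ell>0$. For example, $r=1$ with equal weights at $x=1,2$ gives $t^*=3/7$.

**THEOREM 3.2.** *Under A–C, every design with $s\le r+m$ has $\kappa\le(1+\sqrt m)/r$. Consequently*

$$T(r,m)\le\frac{1+\sqrt m}{r+1+\sqrt m}. \tag{3.2}$$

*Proof:* We use a weighted form of Welch's argument. The compact convex set $\{\sum_\ell a_\ell w_\ell x_\ell:|a_\ell|\le1\}$ has support function $\sum_\ell w_\ell|x_\ell^T\theta|$. By (3.1) it contains every $\kappa x_j$. Let $X$ have rows $x_\ell^T$, and let $D=\operatorname{diag}(w_\ell)$. There is then an $s\times s$ matrix $A$ such that

$$ADX=\kappa X,\qquad |a_{j\ell}|\le1. \tag{3.3}$$

The matrix $D^{1/2}AD^{1/2}$ is similar to $AD$, so $r$ of its eigenvalues equal $\kappa$. Its trace and Frobenius norm are at most 1. By Schur's inequality, the squared moduli of its eigenvalues sum to at most 1. The sum of the other $s-r$ eigenvalues therefore has modulus at most $\sqrt m$. Hence $r\kappa\le1+\sqrt m$. ∎

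## 4. ASYMPTOTICALLY OPTIMAL DESIGNS

The main step is the following theorem, proved in appendix B.

**THEOREM 4.1.** *For every $\alpha>0$ there are $\delta>0$ and $m_0$ with the following property. For each $m\ge m_0$ there are an integer $q\ge\delta m$ and $q^2$ unit vectors, in a real Euclidean space of dimension at most $m-q$, with coherence at most $(1+\alpha)/\sqrt m$. The vectors form $q$ classes of size $q$, and each class sums to zero.*

Taking subfamilies and comparing with (1.2) gives the next statement.

**COROLLARY 4.1.** *If $k/m\to\infty$ and $k/m^2\to0$, the least coherence of $k$ unit vectors in $\mathbb R^m$ is $(1+o(1))m^{-1/2}$.*

The construction stacks several copies of the complex quadratic-phase bases, indexed by a set $\Lambda=-\Lambda$ in a finite field. The symmetry of $\Lambda$ makes the inner products real. Their size is governed by the Fourier transform of the quadratic character restricted to $\Lambda$. We show that this restriction can be prescribed, and we prescribe it to have a nearly flat transform. The available sizes of $\Lambda$ are varied enough to approximate every large dimension.

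Packings yield designs as follows.

**LEMMA 4.1.** *Suppose that $s$ unit vectors in a real space of dimension at most $s-r$ have coherence at most $\mu$, where $\mu>0$. Then there is an equally weighted design with $s$ points in $\mathbb R^r$ for which*

$$\kappa\ge(1+\mu^{-1})/s.$$

*If the vectors sum to zero, the design can be chosen with an intercept.*

*Proof:* The Gram matrix $\Gamma$ has a kernel of dimension at least $r$. Take $r$ independent vectors in this kernel as the columns of $X$. If the unit vectors sum to zero, the first column can be $(1,\dots,1)^T$. For $z=X\theta$ we have $z_j=-\sum_{\ell\ne j}\Gamma_{j\ell}z_\ell$. Thus $(1+\mu)|z_j|\le\mu\sum_\ell|z_\ell|$ for every $j$, and (3.1) gives the bound. ∎

Any coincident design points may be merged without changing $\kappa$.

**THEOREM 4.2.** *Under A–C, if $m^2/r\to\infty$ and $m/r\to0$, then*

$$T(r,m)\sim\frac{\sqrt m}{r}. \tag{4.1}$$

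*This value is attained asymptotically by designs with an intercept.*

*Proof:* The upper bound is (3.2). For the lower bound, fix $\alpha>0$ and take the vectors of Theorem 4.1. Since $r+m=o(m^2)$, eventually $r+m\le q^2$. Retain $\lfloor(r+m)/q\rfloor$ whole classes, and let $s$ be the number of vectors retained. Then $s\le r+m$ and $s-r\ge m-q$. Lemma 4.1 gives a design with an intercept and

$$\kappa\ge\frac{\sqrt m}{(1+\alpha)(r+m)}.$$

By Theorem 3.2, $\kappa\to0$, so $t^*\sim\kappa$. Letting $\alpha$ decrease to zero sufficiently slowly completes the proof. ∎

## 5. THE RANGE OF VALIDITY OF THE FORMULA

A condition on $m^2/r$ is necessary in Theorem 4.2. Define the continuous nondecreasing function

$$\zeta(\tau)=\begin{cases}1,&0<\tau\le\tfrac12,\\ (3-1/\tau)^{1/2},&\tfrac12\le\tau\le1,\\ (8-4/\tau)^{1/4},&1\le\tau\le\infty.\end{cases}$$

The following theorem is proved in appendix C.

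**THEOREM 5.1.** *Under A–C, let $m\to\infty$ and $r/m^2\to\tau\in(0,\infty]$. Then*

$$\limsup\frac{r\,T(r,m)}{\sqrt m}\le\left\{\int_0^1\zeta(u\tau)\,du\right\}^{-1}. \tag{5.1}$$

*In particular, (4.1) fails whenever $m\to\infty$ and $\limsup m^2/r<2$.*

The constant 2 in the last statement cannot be increased. If $m$ is a power of 4 and $r\le m^2/2$, apply Lemma 4.1 to $r+m$ Kerdock vectors. This gives $\kappa\ge(1+\sqrt m)/(r+m)$, so (4.1) holds along such sequences when $m/r\to0$.

Theorems 4.2 and 5.1 thus locate the transition at $m$ of order $\sqrt r$. They do not decide whether (4.1) holds for general $m$ when $0<\tau\le1/2$, and we do not claim that (5.1) is sharp for $\tau>1/2$. The construction is asymptotic, and its constants $\delta$ and $m_0$ are far from practical values.

## APPENDIX A

*Proof of Theorem 3.1.* Put $|B|=\max_\ell\|B^Tx_\ell\|$. By assumption B this is a norm. Let $i$ attain the maximum, and choose $a$ of dual norm 1 with $a^TB^Tx_i=|B|$. Applying (3.1) to $\theta=Ba$ gives

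$$\sum_\ell w_\ell\|B^Tx_\ell\|\ge\kappa|B|. \tag{A.1}$$

By (2.1) and dominated convergence, as $|B|\to\infty$,

$$\sum_\ell w_\ell E\{\rho(\varepsilon-B^Tx_\ell)-\rho(\varepsilon)\}=\sum_\ell w_\ell\|B^Tx_\ell\|+o(|B|). \tag{A.2}$$

Suppose first that $t<(1-t)\kappa$. From (2.1), (A.1) and (A.2),

$$\Phi(B)\ge\{(1-t)\kappa-t\}|B|-o(|B|),$$

uniformly in $e$ and $j$. Since $\Phi$ is continuous and $\Phi(0)=0$, minimizers exist and are uniformly bounded.

Suppose next that $t>(1-t)\kappa$. Choose a minimizer $\theta$ in (3.1) and an index $j$, scaled so that $x_j^T\theta=\max_\ell|x_\ell^T\theta|=1$. Take $\|u\|=1$, $e=zu$ and $B=z\theta u^T$. As $z\to\infty$,

$$\Phi(B)=\{(1-t)\kappa-t\}z+o(z)\to-\infty.$$

But $|\Phi(B')|\le|B'|$ for all $B'$ and $e$, by (2.1). Minimizers therefore cannot remain in a bounded set. ∎

## APPENDIX B

All fields in this appendix have characteristic 5. Write $\omega=e^{2\pi i/5}$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_5$. Nontrivial multiplicative characters are extended by $\chi(0)=0$, and $g(\chi)=\sum_x\chi(x)\omega^{\operatorname{Tr}x}$. The quadratic character of $\mathbb F_q$ is $\eta$. We use three classical facts (Lidl and Niederreiter, 1997, ch. 5).

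**F1** (Davenport–Hasse). If $\chi_1$ is a nontrivial character of $\mathbb F_5^*$ and $\chi=\chi_1\circ\mathrm{Norm}$ on $\mathbb F_{5^n}$, then $g(\chi)=(-1)^{n-1}g(\chi_1)^n$.

**F2.** We have $|g(\eta)|=\sqrt q$, and for $a\ne0$,

$$\sum_{u\in\mathbb F_q}\omega^{\operatorname{Tr}(au^2+bu)}=g(\eta)\,\eta(a)\,\omega^{-\operatorname{Tr}(b^2/(4a))}.$$

**F3** (Weil). For $n\ge1$ distinct elements $z_1,\dots,z_n$ of $\mathbb F_q$,

$$\Big|\sum_{z\in\mathbb F_q}\eta\big((z+z_1)\cdots(z+z_n)\big)\Big|\le(n-1)\sqrt q.$$

Let $V$ be a finite-dimensional vector space over $\mathbb F_5$. A *pattern* is a nonzero function $f:V\to\{0,1,-1\}$ such that $f(0)=0$ and $f(\nu\lambda)=f(\lambda)$ for all $\nu\in\mathbb F_5^*$. Let $c(f)$ be the size of its support, and put

$$K(f)=c(f)^{-1/2}\max_h\Big|\sum_{\lambda\in V}f(\lambda)\omega^{h(\lambda)}\Big|,$$

where $h$ ranges over the linear maps $V\to\mathbb F_5$. Parseval's identity gives $K(f)\ge1$. The tensor power $f^{\otimes j}$ is a pattern on $V^j$, and

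$$c(f^{\otimes j})=c(f)^j,\qquad K(f^{\otimes j})=K(f)^j. \tag{B.1}$$

We need three lemmas. The first produces nearly flat patterns supported on about half of a space. The device of steering the argument of a Gauss sum by F1 was used by Schmidt (2019) to construct Boolean functions with nearly flat spectrum.

**LEMMA B1.** *There is a sequence of powers $Q$ of 25, tending to infinity, and there are patterns $f_Q$ on $\mathbb F_Q$, such that $c(f_Q)=(Q-1)/2$ and $K(f_Q)\to1$.*

*Proof:* Let $\chi_1$ be the character of $\mathbb F_5^*$ with $\chi_1(2)=i$. Then $g(\chi_1)=\omega-\omega^4+i(\omega^2-\omega^3)$. Direct calculation gives $g(\chi_1)^2=-\sqrt5(1+2i)$, and so

$$g(\chi_1)^4=25\xi,\qquad \xi=(-3+4i)/5.$$

The number $\xi$ has modulus 1 and is not an algebraic integer. It is therefore not a root of unity, and its powers are dense in the unit circle.

Let $Q=5^{4n}$ and $\chi=\chi_1\circ\mathrm{Norm}$. This character has order 4. It is trivial on $\mathbb F_5^*$, since $\mathrm{Norm}(\nu)=\nu^{4n}=1$ there. Hence $f_Q=\operatorname{Re}\chi$ is a pattern with $c(f_Q)=(Q-1)/2$. By F1, $g(\chi)=-\sqrt Q\,\xi^n$. Let $n\to\infty$ along a sequence for which $-\xi^n\to e^{i\pi/4}$.

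Every linear map $h$ has the form $h(\lambda)=\operatorname{Tr}(z\lambda)$. For $z=0$ the Fourier sum of $f_Q$ vanishes. For $z\ne0$ the Fourier sum of $\chi$ is $\bar\chi(z)g(\chi)$. That of $\bar\chi$ is its complex conjugate, because $\chi(-1)=1$. Consequently

$$\sum_\lambda f_Q(\lambda)\omega^{\operatorname{Tr}(z\lambda)}=\operatorname{Re}\{\bar\chi(z)g(\chi)\}\in\{\pm\operatorname{Re}g(\chi),\ \pm\operatorname{Im}g(\chi)\}.$$

All four values have modulus $(1+o(1))\sqrt{Q/2}$. ∎

The second lemma finds any pattern inside the quadratic character of every large field of square order. It iterates the standard argument for prescribing character values, as in Graham and Spencer (1971).

**LEMMA B2.** *Let $f$ be a pattern on $V$. For every sufficiently large power $q$ of 25 there is an injective $\mathbb F_5$-linear map $L:V\to\mathbb F_q$ such that $\eta(L\lambda)=f(\lambda)$ whenever $f(\lambda)\ne0$.*

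*Proof:* We start from the zero subspace and add one dimension at a time. Suppose that $L$ has been defined on a subspace $U$, and let $e\notin U$. For $\lambda\in U$, put $\sigma_\lambda=f(e+\lambda)$ if this is nonzero, and $\sigma_\lambda=1$ otherwise. The elements $L\lambda$ are distinct, so expanding the product and applying F3 gives

$$\sum_{z\in\mathbb F_q}\ \prod_{\lambda\in U}\{1+\sigma_\lambda\eta(z+L\lambda)\}\ge q-|U|2^{|U|}\sqrt q.$$

The terms with $z\in L(U)$ contribute at most $|U|2^{|U|}$. For large $q$ there is thus some $z\notin L(U)$ with a positive product. For this $z$ we have $\eta(z+L\lambda)=\sigma_\lambda$ for every $\lambda\in U$.

Set $Le=z$. The linear extension is injective and has the required signs on $e+U$. Every other new vector is an $\mathbb F_5^*$-multiple of a vector in $e+U$. Such multiplication preserves $f$. It also preserves $\eta$, because the elements of $\mathbb F_5^*$ are squares in $\mathbb F_{25}\subset\mathbb F_q$. ∎

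The third lemma converts a pattern into a real packing.

**LEMMA B3.** *Let $f$ be a pattern, with $c=c(f)$ and $K=K(f)$. For every sufficiently large power $q$ of 25 there are unit vectors $v_{a,b}$ $(a,b\in\mathbb F_q)$ in a real space of dimension $d=c(q-1)$. They satisfy $\sum_bv_{a,b}=0$ for each $a$, and have coherence at most*

$$\frac{K\sqrt{cq}+c}{c(q-1)}. \tag{B.2}$$

*Proof:* Take $L$ from Lemma B2, and let $\Lambda$ be the image under $L$ of the support of $f$. Then $0\notin\Lambda$, $\Lambda=-\Lambda$ and $|\Lambda|=c$. The functions

$$v:\Lambda\times\mathbb F_q^*\to\mathbb C\quad\text{with}\quad v(-\lambda,u)=\overline{v(\lambda,u)}$$

form a real vector space of dimension $d$. The usual Hermitian inner product is real on this space. It contains the unit vectors

$$v_{a,b}(\lambda,u)=d^{-1/2}\,\omega^{\operatorname{Tr}\{\lambda(au^2+bu)\}}.$$

Since $\lambda u\ne0$, summing over $b$ gives zero.

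Consider two of these vectors whose indices differ by $(a,b)\ne(0,0)$. Restoring the terms with $u=0$, their inner product is $(S-c)/d$, where

$$S=\sum_{\lambda\in\Lambda}\sum_{u\in\mathbb F_q}\omega^{\operatorname{Tr}\{\lambda(au^2+bu)\}}.$$

If $a=0$, then $S=0$. If $a\ne0$, then F2 and the choice of $L$ give

$$S=g(\eta)\eta(a)\sum_{\lambda\in\Lambda}\eta(\lambda)\,\omega^{-\operatorname{Tr}(\lambda b^2/(4a))}=g(\eta)\eta(a)\sum_{\lambda'\in V}f(\lambda')\,\omega^{h(\lambda')}.$$

Here $h(\lambda')=-\operatorname{Tr}\{(L\lambda')b^2/(4a)\}$ is $\mathbb F_5$-linear. Thus $|S|\le\sqrt q\,K\sqrt c$, which proves (B.2). ∎

*Proof of Theorem 4.1.* Choose $\gamma>0$ with $(1+\gamma)^3=1+\alpha$.

*Step 1: Fix finitely many patterns.* The ratio $\log2/\log25$ is irrational. Hence there is $J$ such that the numbers

$$2^{-j}25^n,\qquad 1\le j\le J,\quad n\in\mathbb Z,$$

meet every interval $[z/(1+\gamma),z]$ with $z>0$. By Lemma B1, fix $Q$ so that

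$$K(f_Q)^J\le1+\gamma,\qquad(1-1/Q)^J\ge(1+\gamma)^{-1},\qquad(Q-1)/2\ge1/\gamma.$$

By (B.1), the patterns $f_Q^{\otimes j}$, $1\le j\le J$, have support sizes $c_j=\{(Q-1)/2\}^j$ and satisfy $K\le1+\gamma$. These choices depend only on $\alpha$.

*Step 2: Match the dimension.* Given $m$, choose $1\le j\le J$ and $n$ with

$$m(1+\gamma)^{-2}\le2^{-j}25^n\le m(1+\gamma)^{-1},$$

and put $q=25^n/Q^j$. Since $c_jq=2^{-j}25^n(1-1/Q)^j$, we obtain

$$m(1+\gamma)^{-3}\le c_jq\le m(1+\gamma)^{-1}. \tag{B.3}$$

In particular, $q\ge\delta m$ with $\delta=\{(1+\gamma)^3c_J\}^{-1}$. For all large $m$, therefore, $q$ is a power of 25 large enough for Lemma B3 to apply to each of the $J$ patterns.

*Step 3: Verify the bounds.* Apply Lemma B3 to $f_Q^{\otimes j}$. Since $c_j\ge1/\gamma$, the dimension satisfies

$$d+q\le(c_j+1)q\le(1+\gamma)c_jq\le m.$$

By (B.2) and (B.3), as $m\to\infty$ the coherence is at most

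$$\frac{1+\gamma+o(1)}{\sqrt{c_jq}}\le\frac{(1+\gamma)^{5/2}+o(1)}{\sqrt m}.$$

This is eventually at most $(1+\alpha)/\sqrt m$. The required classes are $\{v_{a,b}:b\in\mathbb F_q\}$. ∎

## APPENDIX C

Let $\mu(k,m)$ be the infimum of $\max_{j\ne\ell}|\Gamma_{j\ell}|$ over real $k\times k$ matrices with unit diagonal and rank at most $m$. Set $\mu(1,m)=0$. Symmetry is not required, because the matrix in (3.3) need not be symmetric.

For Gram matrices, the next lemma follows from the bounds of Welch (1974) and Levenshtein (1982). To dispense with symmetry we use ranks of entrywise powers, as in Alon (2009).

**LEMMA C1.** *If $m\to\infty$ and $k/m^2\to\tau\in(0,\infty]$, then $\liminf\sqrt m\,\mu(k,m)\ge\zeta(\tau)$.*

*Proof:* Take any sequence of admissible matrices $\Gamma$. Let $z$ be the maximum and $v$ the mean of $m\Gamma_{j\ell}^2$ over $j\ne\ell$. It suffices to consider subsequences on which these converge to finite limits $z_0\ge v_0$. We use the inequality

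$$(\operatorname{tr}N)^2\le\operatorname{rank}(N)\,\|N\|_F^2. \tag{C.1}$$

Taking $N=\Gamma$ gives $k^2\le mk+k^2v$. Hence $z_0\ge v_0\ge1$.

Now take $N_{j\ell}=\Gamma_{j\ell}^2-v/m$. Write $\Gamma_{j\ell}=a_j^Tb_\ell$ with $a_j,b_\ell\in\mathbb R^m$. Then $\Gamma_{j\ell}^2$ is the inner product of the symmetric matrices $a_ja_j^T$ and $b_\ell b_\ell^T$. It follows that $\operatorname{rank}N\le m(m+1)/2+1$.

A variable in $[0,z]$ with mean $v$ has variance at most $v(z-v)$. Thus (C.1) gives

$$k^2(1-v/m)^2\le\Big\{\frac{m(m+1)}2+1\Big\}\Big\{k(1-v/m)^2+\frac{k^2v(z-v)}{m^2}\Big\}.$$

Dividing by $k^2$ and passing to the limit,

$$2-1/\tau\le v_0(z_0-v_0).$$

The right side is always at most $z_0^2/4$, which settles the case $\tau\ge1$. If $z_0\le2$, it is at most $z_0-1$, because $v_0\ge1\ge z_0/2$. Hence $z_0\ge\min(2,\,3-1/\tau)$, which settles $1/2\le\tau\le1$. For $\tau\le1/2$ we use $z_0\ge1$. ∎

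*Proof of Theorem 5.1.* Consider a design with $s\le r+m$, labelled so that $w_1\le\dots\le w_s$. By (3.3), $\kappa I-AD$ has rank at most $m$. In its leading $k\times k$ submatrix, the diagonal entries are at least $\kappa-w_k$, and the other entries have modulus at most $w_k$.

If $w_k<\kappa$, dividing each row by its diagonal entry gives $\mu(k,m)\le w_k/(\kappa-w_k)$. Equivalently,

$$w_k\ge\kappa\,\frac{\mu(k,m)}{1+\mu(k,m)}.$$

This also holds when $w_k\ge\kappa$. Sum over $k\le r$, use $t^*\le\kappa$, and take the supremum over designs. The result is

$$\frac{\sqrt m}{r\,T(r,m)}\ge\int_0^1\frac{\sqrt m\,\mu(\lceil ur\rceil,m)}{1+\mu(\lceil ur\rceil,m)}\,du.$$

By Lemma C1, the integrand has lower limit at least $\zeta(u\tau)$ for each $u>0$. Fatou's lemma yields (5.1). The integral in (5.1) exceeds 1 when $\tau>1/2$, so the last assertion follows by passing to subsequences. ∎
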